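# Minimum Cost Replica Placement with Hard Capacities in Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study replica placement with distance constraints when each server has its own cost and its own hard capacity, and requests may be split. For networks excluding a fixed minor, we give a randomized polynomial time $O(\log\log(nD))$-approximation algorithm. Here $n$ is the number of clients and servers and $D$ is the total request. No capacity or distance bound is violated. The same guarantee holds for covering points in the plane by weighted disks with arbitrary hard capacities. To our knowledge, only logarithmic ratios were known for these problems, even on trees.

For unit requests the ratio is $O(\log\log n)$. We show that this is optimal up to a constant factor for planar networks and for disks, unless NP has randomized quasi-polynomial time algorithms.

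**Keywords and phrases** Approximation algorithms, hard capacities, LP rounding, hardness of approximation

## 1 Introduction

Arora, Chakaravarthy, Gupta, Mukherjee and Sabharwal [5] obtained a constant factor approximation for replica placement with distances on trees, when all servers have the same cost and the same capacity. They suggested that other structured cases of capacitated set cover should also be tractable. In this paper we allow arbitrary costs and capacities on any minor-free network, and we determine the approximability of the planar case.

**Minimum Cost Replica Placement Problem.** We are given a directed or undirected network with positive edge lengths. A set $V$ of its nodes are *servers*. Server $u$ has a cost $w(u)\ge 0$ and an integer capacity $c(u)\ge0$. Each *client* $a\in A$ is located at a node, and has a positive integer request $r(a)$ and a distance bound $d_{\max}(a)$. Let $\mathtt{Att}(a)$ be the set of servers within that distance of $a$.

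A set of servers is *feasible* if every request $r(a)$ can be distributed over its members in $\mathtt{Att}(a)$ without exceeding any capacity. Capacities are hard: a server can be opened only once. We seek a feasible set of minimum cost, and assume that one exists. Write $n=|A|+|V|$ and $D=\sum_a r(a)$. Numbers are encoded in binary.

Splitting of requests is the *multiple policy* of Benoit, Rehn-Sonigo and Robert [7]. The *single policy*, used in [5], forbids it. For unit requests the two coincide.

**Prior Work.** Benoit et al. [7] formulated the problem on trees with heterogeneous servers, proved NP-hardness and gave heuristics. The result of [5] was followed by approximations for networks of bounded treewidth [2], again with equal costs and capacities.

With arbitrary costs and hard capacities, Wolsey's greedy algorithm [24] gives the ratio $1+\ln D$, and the case of intervals on a line can be solved exactly [12]. Costs are a real obstacle. Vertex cover with hard capacities has constant factor approximations for unit costs [10, 22], but with costs it is as hard as set cover [10].

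Constant ratios with costs are known for uncapacitated disk cover [23, 9], for uncapacitated distance domination in planar graphs [8], and for planar domination with soft capacities [16]. Bandyapadhyay et al. [6] noted that $O(\log n)$ was the best known ratio for covering by disks with hard capacities, even with equal costs and capacities. They obtained constant ratios for unit costs by enlarging the disks.

**Our Results and Discussion.**

> **Main Result:** Under the multiple policy, minimum cost replica placement on networks excluding a fixed minor has a randomized $O(\log\log(nD))$-approximation algorithm. For planar networks with unit requests, the best ratio achievable in randomized polynomial time is $\Theta(\log\log n)$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$. Both statements also hold for covering points by disks.

The algorithm extends to partial cover, measured in units of request. It extends to the single policy (full cover) when each client can open a sufficiently cheap dedicated replica. On rooted trees we prove a matching lower bound that uses exponentially large requests. We leave open whether trees with unit requests admit a constant ratio.

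**Relationship to Capacitated Set Cover and Proof Techniques.** With arbitrary sets $\mathtt{Att}(a)$, the problem is weighted set cover with hard capacities. We use just one property of these sets. Call an instance *$h$-supported* if for every $F\subseteq V$ there is a $K_h$-minor-free graph on $F$, called a *support*, in which each nonempty set $\mathtt{Att}(a)\cap F$ induces a connected subgraph. Supports appear only in the analysis.

The algorithm finds a fractional solution, samples servers at $O(\log\log(nD))$ times their fractional values, and finishes greedily. We must show that the sample has a very cheap completion. The difficulty is that capacities leave no slack, and an instance has exponentially many Hall conditions. The proof has three parts.

1. Exact feasibility follows from logarithmically many routing conditions, each of which has a large constant slack.
2. In each routing problem, a random sample leaves any given piece of the request unrouted with very small probability.
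3. The unrouted pieces are cheap to repair. Otherwise many independent samples would produce too many distinct reachability sets in one digraph, contradicting the excluded minor.

Several ideas come from earlier work. Testing a fractional solution against flows in the residual network of a partial assignment, inside the ellipsoid method, follows An, Singh and Svensson [3]. Using a count of small sets to round weighted covering problems is the idea behind quasi-uniform sampling [23, 9]. Our count uses the Clarkson–Shor method [11] together with a VC-dimension bound, as in [1]. Voronoi supports for balls in graphs are known; see [8].

## 2 Overview of the Main Result

▶ **Theorem 1.** *For every fixed $h$, there is a randomized polynomial time algorithm that, given an $h$-supported instance with splittable requests, outputs a feasible set of expected cost $O(\log\log(nD))\cdot\mathrm{OPT}$.*

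▶ **Corollary 2.** *This guarantee holds for networks whose underlying undirected graph excludes a fixed minor. It also holds when clients are points in the plane, servers are disks, and $\mathtt{Att}(a)$ consists of the disks containing $a$. In both cases it extends to each of the following variants:*

1. *Only a given number $K$ of units of request must be served.*
2. *All clients must be served under the single policy, and each client $a$ has a private server, of capacity at least $r(a)$, that costs no more than any server in $\mathtt{Att}(a)$.*

▶ **Theorem 3.** *There is a constant $\kappa>0$ for which the following hold, even with costs in $\{0,1\}$.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, no randomized polynomial time algorithm achieves the ratio $\kappa\log\log n$ for unit requests. This holds for undirected planar networks, even with equal capacities, and for disks.*
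2. *On rooted trees with requests encoded in binary, achieving the ratio $\kappa\log\log(nD)$ is NP-hard.*

This section derives Theorem 1 from two lemmas, which are proved in Sections 3–6. Corollary 2 and Theorem 3 are proved in Sections 7 and 8.

Implicit constants may depend on $h$. For a vector $b$ and a set $X$, $b(X)$ denotes the sum of the entries of $b$ on $X$. Put
$$\gamma=1/12800,\qquad L=\max\{L_0,\lceil\log_2(nD)\rceil\},$$
where $L_0$ is a sufficiently large integer constant.

Truncate capacities at $D$, and then multiply all requests and capacities by $2n$. The symbol $D$ keeps its original value. The case $\mathrm{OPT}=0$ is detected by a flow computation. Otherwise, by trying all powers of two and keeping the best output, we may assume that we know $\Lambda\in[\mathrm{OPT},2\,\mathrm{OPT})$. Delete the servers that cost more than $\Lambda$.

**LP Formulation:** Let $y\in[0,1]^V$ satisfy $\sum_u w(u)y_u\le\Lambda$. Call $u$ *rich* if $y_u\ge\gamma$ or $w(u)\le\Lambda/n$, and *poor* otherwise. Let $B$ and $P$ be the sets of rich and poor servers. Then $w(B)=O(\Lambda)$.

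Compute a maximum integral assignment of requests to $B$. Let $A^*$ and $B^*$ be the clients and rich servers reachable by alternating paths from clients that are not fully served. Then:

- $\mathtt{Att}(a)\cap B\subseteq B^*$ for all $a\in A^*$;
- each server of $B^*$ is filled by clients of $A^*$;
- all other clients are fully served by $B\setminus B^*$.

A *state* is a vector $x(a,u)\ge0$, indexed by $a\in A^*$ and $u\in\mathtt{Att}(a)\cap B^*$, whose *excesses*
$$m_x(a)=r(a)-\sum_u x(a,u),\qquad m_x(u)=\sum_a x(a,u)-c(u)$$
are nonnegative on $A^*\cup B^*$. The maximum assignment gives an integral state $x_0$ of total excess at most $2nD$.

The *residual network* $G_x$ has the vertices $A^*\cup B^*\cup P$ and a *terminal* $\bar u$ for each $u\in P$. Its arcs, with their capacities $\mathrm{cap}$, are:

- $a\to u$ of infinite capacity, for $a\in A^*$ and $u\in\mathtt{Att}(a)$;
- a *return arc* $u\to a$ of capacity $x(a,u)$, whenever $x(a,u)>0$;
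- $u\to\bar u$ of capacity $c(u)$, for $u\in P$.

Let $\mathrm{cut}_x(X)$ be the capacity leaving a vertex set $X$. We say that $X$ *avoids* $S\subseteq P$ if it contains no terminal of $S$. A supply vector $b\ge0$ is *routable to $S$* if a flow within the capacities delivers it to the terminals of $S$. By the max-flow min-cut theorem, this holds exactly when $b(X)\le \mathrm{cut}_x(X)$ for every $X$ avoiding $S$.

If no infinite arc leaves $X$, expanding the definitions gives
$$m_x(X)-\mathrm{cut}_x(X)=r(X\cap A^*)-c(X\cap B^*)-c(\{u\in X\cap P:\bar u\notin X\}).\tag{1}$$
The right side is independent of $x$ and is a multiple of $2n$. This has two consequences.

**(F1)** If $O$ is feasible, then $m_x$ is routable to $O\cap P$ for every state $x$. Indeed, Hall's condition makes (1) nonpositive when $X$ avoids $O\cap P$.

**(F2)** If $S\subseteq P$ and $B\cup S$ is infeasible, then some $X$ avoiding $S$ has $m_x(X)-\mathrm{cut}_x(X)\ge2n$ for all states $x$. Indeed, some $A'\subseteq A^*$ violates Hall's condition for $B^*\cup S$. Let $X$ consist of $A'$, all servers attachable to it, and the terminals of $P\setminus S$.

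We say that $y$ *passes the test* of an integral state $x$ if, for each $u\in P$, there is a flow $\varphi_u$ in $G_x$ delivering a supply $b_u\ge0$ to $\bar u$, such that
$$\varphi_u\le\mathrm{cap},\qquad b_u\le m_x,\qquad \sum_u y_u\varphi_u\le\mathrm{cap},\qquad\sum_u y_ub_u=m_x.\tag{2}$$

Fix $B$ and $x$. Then (2) is a linear system of polynomial size in the variables $y_u$, $y_u\varphi_u$ and $y_ub_u$. The indicator vector of every feasible set satisfies it: take the flow from (F1) and split it by destination. So if $y$ fails the test, Farkas' lemma yields an inequality of polynomial encoding length that separates $y$ from all feasible sets.

**LP Rounding:** The rounding has three stages.

**Stage 1: Thin Vectors.** A vector $\rho\ge0$ on $A^*\cup B^*$ is *thin in $G_x$* if there are flows $\psi_u$ delivering supplies $b_u\ge0$ to $\bar u$, for $u\in P$, such that
$$\psi_u\le\mathrm{cap},\qquad b_u\le\rho/\gamma,\qquad\sum_u y_u\psi_u\le\gamma\cdot\mathrm{cap},\qquad\sum_u y_ub_u=\rho.\tag{3}$$
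The third condition provides the slack that (2) lacks.

▶ **Lemma 4.** *If $y$ passes the test of an integral state $x$, we can compute in polynomial time a vector $\rho$ that is thin in $G_x$ and an integral state $x'$ with $m_{x'}\le\rho+m_x/8+1$ coordinatewise.*

For $t=0,\dots,L-1$, test $x_t$ and apply Lemma 4 to obtain $\rho_t$ and $x_{t+1}$. If a test fails, return the separating inequality to the ellipsoid method [15], which proposes a new $y$. A feasible set of cost at most $\Lambda$ exists, so in polynomial time we reach a vector $y$ that passes all $L$ tests.

**Stage 2: Sampling.** Put each $u\in P$ into a set $S$ independently with probability $\min\{1,\lambda y_u\}$.

▶ **Lemma 5.** *For a suitable $\lambda=O(\log L)$, the following holds in every $h$-supported instance. If $\rho$ is thin in $G_x$, there is a set $Z\subseteq P$, depending on $S$, with $\mathbb E[w(Z)]=O(\Lambda/L^2)$ and*
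$$\mathrm{cut}_x(X)\ge8\rho(X)-1\quad\text{for every $X$ avoiding $S\cup Z$.}$$

The algorithm does not need to find $Z$.

**Stage 3: Greedy Completion.** The maximum request that $B\cup S\cup Z$ can serve is a monotone, submodular, integer-valued function of $Z$, bounded by $2nD$. Hence the greedy algorithm [24] completes $B\cup S$ to a feasible set, paying at most $1+\ln(2nD)=O(L)$ times the cost of the cheapest completion.

**Overall Algorithm:** Apply Lemma 5 to each pair $(x_t,\rho_t)$, and let $Z$ be the union of the $L$ resulting sets. We claim that $B\cup S\cup Z$ is feasible. If not, take $X$ from (F2). For every $t<L$,
$$8\rho_t(X)\le\mathrm{cut}_{x_t}(X)+1\le m_{x_t}(X).$$
Lemma 4 then gives $m_{x_{t+1}}(X)\le m_{x_t}(X)/4+n$. Therefore
$$m_{x_L}(X)\le 2nD\cdot4^{-L}+4n/3<2n,$$
contradicting (F2).

So the cheapest completion has expected cost $O(\Lambda/L)$, and Stage 3 pays $O(\Lambda)$ in expectation. Also $w(B)=O(\Lambda)$ and $\mathbb E[w(S)]\le\lambda\Lambda$. The total is $O(\log L)\cdot\mathrm{OPT}$, which proves Theorem 1.

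## 3 Thin Vectors: Proof of Lemma 4

We first show that there exist a thin $\rho$ and a possibly fractional state $x'$ with
$$m_{x'}\le\rho+m_x/8.\tag{4}$$
The idea is to cut each flow path at its last congested arc. The prefixes change the state, and the suffixes certify thinness.

Decompose each $\varphi_u$ into simple paths, discarding cycles. Give each return arc $e$ a stopping probability $s_e\in[0,1]$. Trace each path backwards from its terminal. On reaching the head of a return arc $e$ of the path, stop a fraction $s_e$ of the flow still being traced, and continue with the rest.

Let $I_e(s)$ be the flow that is about to be traced through $e$, where paths of $\varphi_u$ are weighted by $y_u$. This is continuous in $s$. By Brouwer's theorem, the map
$$s_e\mapsto\min\{1,\max\{0,\ s_e+I_e(s)-\gamma\,\mathrm{cap}(e)\}\}$$
has a fixed point. At that point,
$$s_e>0\ \Rightarrow\ I_e\ge\gamma\,\mathrm{cap}(e),\qquad s_e<1\ \Rightarrow\ I_e\le\gamma\,\mathrm{cap}(e).$$

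We retain every suffix at which tracing stopped. Some flow is traced all the way back to its source $v$. We retain these whole paths if their $y$-weighted total at $v$ is at least $m_x(v)/8$, and drop them otherwise. Let $\psi_u$ be the retained part of $\varphi_u$, let $b'_u$ be its supply, and put $\rho=\sum_u y_ub'_u$.

We check (3).

- Clearly $\psi_u\le\varphi_u\le\mathrm{cap}$.
- The weighted load on a return arc is at most $(1-s_e)I_e\le\gamma\,\mathrm{cap}(e)$. On the arc $u\to\bar u$ it is at most $y_uc(u)\le\gamma c(u)$.
- Stops at $e$ contribute $s_eI_e$ to $\rho$, and at most $s_e\,\mathrm{cap}(e)\le s_eI_e/\gamma$ to any $b'_u$. Retained whole paths from $v$ contribute at least $m_x(v)/8$ to $\rho(v)$, and at most $m_x(v)$ to any $b'_u(v)$. Hence $b'_u\le\rho/\gamma$.

Now augment $x$ along the $y$-weighted prefixes of the stopped paths. These lie in $A^*\cup B^*$, and by (2) they respect the capacities, so $x'\ge0$. The new excess is $\rho$ plus the dropped amounts. This gives (4).

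For fixed $y$, conditions (3) and (4) and the definition of a state are linear. So a solution can be found by linear programming, without computing a fixed point. Finally, the system $x''\ge0$, $0\le m_{x''}\le\lceil m_{x'}\rceil$ is feasible. It has integer bounds and a bipartite incidence matrix, so we can compute an integral solution. This is the required state. ◀

## 4 Sampling: Proof of Lemma 5

We work in $G_x$ and omit the subscript $x$. Let $k=64L$ and $\ell=\lceil C\log L\rceil$, for a constant $C$ chosen in Section 6. Put $\lambda=2\ell/\gamma$. We view the sampling as taking place in two steps.

**Copies.** Independently give each $u\in P$ a Poisson number of *copies*, with mean $2ky_u/\gamma$. Each copy $i$ inherits the cost and terminal of its server, as well as its flow $\psi_i$ and supply $b_i$ from (3). The set $R$ of copies satisfies $\mathbb E[w(R)]=O(L\Lambda)$.

Call $R$ *regular* if each server has at most $4k$ copies and
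$$\sum_{i\in R}\psi_i\le4k\cdot\mathrm{cap},\qquad\sum_{i\in R}b_i\ge k\rho/\gamma.$$
These are $O(n^2)$ scalar conditions. After normalization, each concerns a Poisson sum of terms in $[0,1]$. The mean is at most $2k$ for the upper bounds and exactly $2k$ for the lower bounds. By Chernoff's inequality, each fails with probability at most $e^{-k/4}$.

If $R$ is not regular, take $Z=P$. This is valid because the flow $\sum_u y_u\psi_u/\gamma$ routes $\rho/\gamma$ to $P$. It contributes $O(n^3e^{-16L}\Lambda)=O(\Lambda/L^2)$ to the expected cost.

Let $T_1,\dots,T_\ell\subseteq R$ be independent samples, each containing every copy independently with probability $1/k$. Put $T=\bigcup_jT_j$. Over the choice of $R$ and $T$, the events "$u$ has a copy in $T$" are independent and have probability at most $\lambda y_u$. So we may couple the experiments in such a way that all these servers belong to $S$.

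From now on, fix a regular $R$. Avoiding a set of copies, or routing to it, refers to the terminals of those copies.

**Bundles.** Decompose each $\psi_i$ into polynomially many simple paths. For each vertex $v$ with $\rho(v)>0$, lay the paths starting at $v$ end to end, grouped by copy, as intervals whose lengths are their flow values. Truncate the result to length $k\rho(v)/\gamma$, cut it into $k$ equal rows, and stack the rows. Each copy occupies an interval no longer than a row, so every vertical line meets $k$ distinct copies.

Cutting vertically at all interval endpoints produces *bundles*. A bundle $\alpha$ has a root $v$, a weight $g(\alpha)$ equal to its width, and one path from $v$ for each of $k$ distinct copies. We write $i\in\alpha$ for these copies, and give each path the weight of its bundle. For every arc $e$:

**(B1)** The paths of any one copy that use $e$ have total weight at most $\mathrm{cap}(e)$.

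**(B2)** All paths that use $e$ have total weight at most $4k\cdot\mathrm{cap}(e)$.

The bundles rooted at $v$ have total weight $\rho(v)/\gamma$, and there are $2^{O(L)}$ bundles in all. Discard those whose weight is less than the reciprocal of their number. This loses weight at most $1$, and each remaining weight is at least $2^{-O(L)}$. The remaining total $g_{\rm tot}$ is $2^{O(L)}$, by (B2) on the terminal arcs. If nothing remains, $Z=\emptyset$ suffices.

A vector indexed by bundles is regarded as a supply at their roots.

▶ **Lemma 6.** *There is a set $\mathrm{Bad}$ of bundles, depending on $T_1,\dots,T_\ell$, that contains any given bundle with probability at most $\eta=e^{-\ell/672}$, such that the restriction of $g/168$ to the other bundles is routable to $T$.*

For a set $U$ of bundles, let $U[X]$ be those rooted in $X$. Define the *deficiency*
$$\delta(U)=\max\{g(U[X])-400\,\mathrm{cut}(X):X\text{ avoids }T\}.$$
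It is nonnegative and monotone in $U$.

Given $\theta>0$, a copy $i$ is *light for $U$* if $g(\{\alpha\in U:i\in\alpha\})\le kw(i)/\theta$. The set $U$ is *$\theta$-sparse* if each of its bundles has at least $k/2$ light copies.

▶ **Lemma 7.** *If $C$ is large enough, then for every $\theta>0$,*
$$\mathbb E\big[\max\{\delta(U):U\text{ is $\theta$-sparse}\}\big]=O\!\left(\frac{w(R)}{\theta L^4}\right).$$

**The Repair Program.** Let $\mathcal P$ be the set of vectors $0\le\beta\le g$ for which $\beta/400$ is routable to $T$. This is a polymatroid [18]. By the max-flow min-cut theorem, its rank function is $g(U)-\delta(U)$. Consider the linear program
$$\min\ \sum_{i\in R}w(i)z_i\quad\text{subject to}\quad z\in[0,1]^R,\quad\beta\in\mathcal P,\quad 1-\frac{\beta(\alpha)}{g(\alpha)}\le\frac2k\sum_{i\in\alpha}z_i\ \ \text{for all }\alpha.\tag{5}$$

Take an optimal solution, and let $Z$ consist of the servers that have a copy with $z_i\ge1/8$. Then $w(Z)$ is at most eight times the value of (5).

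The bundles with $\beta(\alpha)\ge g(\alpha)/2$ can jointly route $g/800$ to $T$. In any other bundle the average of $z$ exceeds $1/4$, so at least $k/8$ of its paths lead to $Z$. Sending $g(\alpha)/(4k)$ along each such path is feasible by (B2), and routes at least $g(\alpha)/32$.

Averaging these two flows shows that $g/1600$ is routable to $S\cup Z$. So every $X$ avoiding $S\cup Z$ satisfies
$$\mathrm{cut}(X)\ge\frac{\rho(X)/\gamma-1}{1600}\ge8\rho(X)-1.$$

It remains to bound the value of (5). Give the constraint of $\alpha$ the multiplier $\pi_\alpha g(\alpha)$. By LP duality, the value is
$$\max_{\pi\ge0}\left[\min_{\beta\in\mathcal P}\sum_\alpha\pi_\alpha\big(g(\alpha)-\beta(\alpha)\big)-\sum_{i\in R}\Big(\frac2k\sum_{\alpha\ni i}\pi_\alpha g(\alpha)-w(i)\Big)^+\right].\tag{6}$$

Fix a maximizer $\pi$. If $\pi_\alpha>0$, then at most $k/2$ copies of $\alpha$ have a positive term in the second sum. Otherwise, lowering $\pi_\alpha$ would reduce that sum at a rate greater than $g(\alpha)$, and reduce the first term at a rate of at most $g(\alpha)$. It follows that $U_\theta=\{\alpha:\pi_\alpha\ge\theta\}$ is $\theta$-sparse for every $\theta>0$.

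By the greedy algorithm for polymatroids, the first term of (6) equals $\int_0^\infty\delta(U_\theta)\,d\theta$. The range $\theta\le\theta_0=\Lambda/(L^2g_{\rm tot})$ contributes at most $\Lambda/L^2$. For $\theta>k\Lambda/\min_\alpha g(\alpha)$, sparsity forces $U_\theta=\emptyset$.

The range in between is covered by $O(L)$ intervals $[\theta,2\theta]$ that do not depend on $T$. By Lemma 7, each contributes $O(w(R)/L^4)$ in expectation. Averaging over $R$ gives $\mathbb E[w(Z)]=O(\Lambda/L^2)$. Taking the cheapest valid $Z$ for each $S$ proves Lemma 5. ◀

## 5 Routing to a Random Sample: Proof of Lemma 6

A long path is likely to contain some arc that the sampled paths overload, so we cannot simply use the given paths. We argue with minimum cuts instead.

Fix a set $U$ of bundles. Add a source with an arc of capacity $g(\alpha)$ to the root of each $\alpha\in U$, and prepend this arc to the paths of $\alpha$. Consider only the paths of $U$. Properties (B1) and (B2) still hold.

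For $Q\subseteq R$, let $f_Q(U)$ be the maximum flow from the source to the terminals of $Q$. Let $Y(Q)$ be the inclusion-minimal sink side of a minimum cut. By submodularity of cuts, $Y(Q)\subseteq Y(Q')$ whenever $Q\subseteq Q'$. Write $\bar f(U)=\mathbb E[f_{T_1}(U)]$. We claim that
$$\bar f(U)\ge g(U)/84.\tag{7}$$

For a vertex $v$ and a path $p$, define
$$\Pi(v)=\{i\in R:\Pr[v\in Y(T_1\cup\{i\})]\ge1/2\},\qquad\Pi(p)=\bigcup_{v\in p}\Pi(v).$$
Call $p$ *crowded* if $|\Pi(p)|\ge k/4$.

**Crowded paths.** If $p$ is crowded, $T_2$ meets $\Pi(p)$ with probability at least $1-e^{-1/4}$. By independence and monotonicity, $p$ meets $Y(T_1\cup T_2)$ with probability at least $(1-e^{-1/4})/2\ge1/10$. When it does, it uses an arc of that minimum cut. By (B2), the crowded paths therefore have total weight at most
$$40k\,\mathbb E[f_{T_1\cup T_2}(U)]\le80k\,\bar f(U).$$

**Other paths.** Let $p$ be an uncrowded path of copy $i$. Let $v_p$ be its last vertex with $i\notin\Pi(v_p)$. The source has this property and the terminal does not.

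Call $p$ *successful* if $i\in T_1$, $v_p\notin Y(T_1)$ and $T_1\cap\Pi(p)\subseteq\{i\}$. Given $i\in T_1$, the second condition holds with probability at least $1/2$, and the third fails with probability at most $1/4$. So $p$ is successful with probability at least $1/(4k)$.

A successful path enters $Y(T_1)$ somewhere after $v_p$. Charge it to such a cut arc. The head $v$ of that arc satisfies $i\in\Pi(v)$. By the third condition, all paths charged to the same arc belong to the same copy. By (B1), the successful paths have total weight at most $f_{T_1}(U)$. Hence the uncrowded paths have total weight at most $4k\bar f(U)$.

All the paths together weigh $k\,g(U)$, so (7) follows.

The function $f_Q$ is the rank function of the polymatroid of vectors $0\le\beta\le g$ routable to $Q$. The polymatroid of a sum of rank functions is the Minkowski sum of their polymatroids [18]. Since (7) holds for all $U$, there are vectors $0\le\beta_Q\le g$, routable to $Q$, with $\mathbb E[\beta_{T_1}]=g/84$.

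The average $\beta=\ell^{-1}\sum_j\beta_{T_j}$ is routable to $T$. Put $\mathrm{Bad}=\{\alpha:\beta(\alpha)<g(\alpha)/168\}$. Chernoff's inequality gives $\Pr[\alpha\in\mathrm{Bad}]\le e^{-\ell/(8\cdot84)}=\eta$. ◀

## 6 Sparse Sets: Proof of Lemma 7

The next lemma is the only place where supports are used.

▶ **Lemma 8.** *Let $H$ be a subgraph of $G_x$ containing all the infinite arcs, and let $Q\subseteq P$. Let $\tau(v)$ be the set of servers of $Q$ reachable from $v$ in $H$. There are at most $|Q|\,k^{O(1)}$ distinct nonempty sets $\tau(v)$ of size at most $k$.*

**Proof.** Let the *pair graph* of $Q$ have as its edges the sets $\tau(v)$ of size two. We first show that it is $K_h$-minor-free. Take a support $\Gamma$ on
$$F=Q\cup\{u\in B^*:\tau(u)\ne\emptyset\}.$$

The members of $F$ reachable from any vertex $v$ induce a connected subgraph of $\Gamma$. Indeed, on a directed path that ends in $F$, every server belongs to $F$. Two consecutive servers on it lie in $\mathtt{Att}(a)\cap F$, where $a$ is the client between them. This set is connected in $\Gamma$, and all its members are reachable from $a$. If $v$ is itself a client, the first servers of all such paths lie in the connected set $\mathtt{Att}(v)\cap F$.

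Partition $F$ into the classes $F_W=\{u\in F:\tau(u)=W\}$. By the previous paragraph, each $F_{\{u\}}$ is connected. Likewise, if $\tau(v)=\{u,u'\}$, then $\Gamma$ has a path from $F_{\{u\}}$ to $F_{\{u'\}}$ whose interior lies in $F_{\{u,u'\}}$. So the pair graph is a minor of $\Gamma$.

This applies to every $Q'\subseteq Q$, whose sets are $\tau(v)\cap Q'$. Hence the family $\{\tau(v)\}$ has VC-dimension less than $h$. Moreover, the pair graph of $Q'$ has $O(|Q'|)$ edges, as every $K_h$-minor-free graph does [17].

Call two servers *partners* if some $\tau(v)$ of size at most $k$ contains both. Form $Q'$ by keeping each server of $Q$ with probability $1/k$. Two partners are adjacent in the pair graph of $Q'$ with probability at least $1/(ek^2)$. So there are $O(k|Q|)$ pairs of partners, and some server has $O(k)$ partners. By the Sauer–Shelah lemma, that server lies in $k^{O(1)}$ distinct sets of size at most $k$. Delete it and apply induction. ◀

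**Preparation.** Fix $\theta$. For each outcome of $T_1,\dots,T_\ell$, take a $\theta$-sparse set $U$ of maximum deficiency, and a set $X$ attaining $\delta(U)$. Replacing $U$ by $U[X]$ preserves both properties. Thus
$$\delta(U)\le g(U),\qquad400\,\mathrm{cut}(X)\le g(U)\le2w(R)/\theta.\tag{8}$$
The last inequality follows by summing over the light copies.

By Lemma 6, the bundles of $U\setminus\mathrm{Bad}$ weigh at most $168\,\mathrm{cut}(X)$. By (B2), those with more than $k/4$ paths leaving $X$ weigh at most $16\,\mathrm{cut}(X)$. Remove both kinds. By (8), at least half the weight remains.

In each remaining bundle, *mark* $k/4$ paths that stay inside $X$ and belong to light copies. Call the cheapest of these copies the *pivot* of the bundle.

The costs of poor servers lie in $(\Lambda/n,\Lambda]$, which is covered by $O(L)$ intervals $[\sigma,2\sigma)$. Fix one interval, and let $U'$ be the set of remaining bundles whose pivot has its cost in it. Put
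$$R'=\{i\in R:w(i)\ge\sigma\},\qquad N=w(R)/\sigma,\qquad\mu=2k\sigma/\theta,\qquad\varepsilon=L^{-6}.$$
Then $|R'|\le N$ and $\mathrm{cut}(X)\le N\mu$. All marked paths of $U'$ belong to copies in $R'$. The bundles of $U'$ with any given pivot weigh at most $\mu$ in total.

We will prove that
$$\mathbb E[g(U')]\le\varepsilon N\mu.\tag{9}$$
Since $N\mu=2k\,w(R)/\theta$, summing (9) over the $O(L)$ intervals gives Lemma 7.

**Independent Runs.** Suppose that (9) fails. Let $J=L^{C'}$, for an integer constant $C'$ fixed below. Choose $C$ so large that
$$\eta\le\frac{\varepsilon}{8kJ}\qquad\text{and}\qquad Je^{-\ell/8}\le\frac12.$$
Repeat the experiment $J$ times independently, with the same $R$. Run $j$ produces sets $T^j$, $X^j$ and $U'^j$.

In each run $j$ and for each $i\in R'$, *pick* at most one bundle of $U'^j$ with pivot $i$, choosing $\alpha$ with probability $g(\alpha)/\mu$. The number of picks is at most $NJ$, and its expectation exceeds $\varepsilon NJ$.

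A pick of run $j$ is *spoiled* if one of its marked paths uses an arc leaving $X^{j'}$ for some $j'\ne j$. Condition on run $j'$. By (B2), the bundles having a path that leaves $X^{j'}$ weigh at most $4kN\mu$. Only bad bundles are picked, so run $j$ picks $\alpha$ with probability at most $\eta\,g(\alpha)/\mu$. The expected number of spoiled picks is therefore at most $4k\eta NJ^2\le\varepsilon NJ/2$. So the following event has probability at least $\varepsilon/4$.

**(E1)** At least $\varepsilon NJ/4$ picks are unspoiled.

A fixed set of $k/8$ copies is disjoint from $T^j$ with probability at most $e^{-\ell/8}$. Since $|R|\le4kn$, the next event fails with probability at most
$$|R|^k(Je^{-\ell/8})^{L^3}\le2^{O(L^2)-L^3}<\varepsilon/4.$$

**(E2)** Every set of $k/8$ copies is disjoint from $T^j$ for fewer than $L^3$ runs $j$.

Fix an outcome in which both events hold.

**Counting Reachability Sets.** Let $H$ consist of all the infinite arcs and the marked paths of all unspoiled picks. No arc of $H$ leaves any $X^j$. For infinite arcs, this is because $\mathrm{cut}(X^j)$ is finite. Marked paths of run $j$ stay inside $X^j$, and those of other runs are unspoiled.

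The *reach* of an unspoiled pick is the set of copies in $R'$ whose terminals are reachable in $H$ from its root. It contains the $k/4$ marked copies, including the pivot. For a pick of run $j$, the reach is disjoint from $T^j$, because the root lies in $X^j$ and $X^j$ avoids $T^j$.

By (E1), for some $\Delta\ge k/4$ there are $\nu=\Omega(\varepsilon NJ/L)$ unspoiled picks whose reach has size in $[\Delta,2\Delta)$. Keep each copy of $R'$ independently with probability $q=k/(4\Delta)$. The *trace* of a pick is the kept part of its reach.

One of the $\nu$ picks *survives* if its pivot is kept and its trace has size between $k/8$ and $k$. Given that the pivot is kept, this size has mean in $[k/4,k/2+1]$ and variance at most $k/2$. By Chebyshev's inequality, the expected number of survivors is at least $q\nu/2$.

Apply Lemma 8 to the servers $u$ that have a kept copy and whose arc $u\to\bar u$ lies in $H$. It shows that the number of distinct traces of survivors is at most $k^{O(1)}$ times the number of kept copies. By (E2), each such trace occurs in fewer than $L^3$ runs. Within a run it belongs to at most $k$ survivors, since their pivots are distinct members of it.

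Taking expectations gives $q\nu/2\le qNk^{O(1)}L^3$. Hence $J\le L^{O(1)}$, with an exponent that depends only on $h$. Choosing $C'$ larger than this exponent gives a contradiction. This proves (9) and Lemma 7. ◀

## 7 Proof of Corollary 2

Consider a $K_h$-minor-free network and a set $F\subseteq V$. Assign each node that can reach $F$ to its nearest server in $F$, breaking ties by a fixed order. A shortest path from a node to its server stays in that server's cell. Contracting the cells therefore gives a $K_h$-minor-free graph on $F$.

Let $u\in\mathtt{Att}(a)\cap F$. By the triangle inequality, each node on a shortest path from $a$ to $u$ is assigned to a server in $\mathtt{Att}(a)$. So $u$ is connected, within $\mathtt{Att}(a)\cap F$, to the server whose cell contains $a$. Thus the instance is $h$-supported.

Every finite family of disks admits a planar graph in which the disks containing any given point induce a connected subgraph; Raman and Ray [20] prove this for all non-piercing regions. So disk instances are $5$-supported.

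For variant 1, add a server of cost zero and capacity $D-K$ that is attachable to every client. Making it adjacent to all vertices of each support gives an $(h+1)$-supported instance.

For variant 2, private servers can be added to supports as pendant or isolated vertices. Solve the splittable problem, whose optimum is no larger. As in [5], cancel cycles until the assignment is a forest, and root each tree at a server. Each split client has a child server, and these children are distinct. Move each split client to its private server and charge the cost to that child. The total cost at most doubles. ◀

## 8 Lower Bounds: Proof of Theorem 3

The reductions start from the observation of Chuzhoy and Naor [10] that a free server with slightly too little capacity can represent an element to be covered. To stay in the plane, we spread each element along a path, and we let two paths meet only if their requests have very different magnitudes.

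We need the reduction of Lund and Yannakakis [19] with the following parameters.

▶ **Lemma 9.** *From a 3SAT formula of size $q$, one can construct in time $q^{O(\log\log q)}$ a set cover instance and a number $\omega$ with these properties. All set sizes and element frequencies are $(\log q)^{O(1)}$. The optimum is at most $\omega$ if the formula is satisfiable, and is $\Omega(\omega\log\log q)$ otherwise.*

**Proof.** Start from the clause–variable game of gap 3SAT-5 [13]. Taking three copies of each clause and five of each variable makes it $15$-regular without changing its value. Repeat it $t=\lceil\log\log q\rceil$ times in parallel. By Raz's theorem [21], we obtain a $15^t$-regular projection game of value either $1$ or $2^{-\Omega(t)}$. It has $7^t$ left labels, $2^t$ right labels, and a projection $\pi_e$ on each edge $e$. Let $\omega$ be its number of vertices.

Universal sets [4] give a ground set $W$ of size $2^{O(t)}$, with a subset $W_b$ for each right label $b$, such that any cover of $W$ by at most $t$ of the sets $W_b$ and their complements uses both $W_b$ and its complement for some $b$.

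The elements are the pairs $(e,z)$ with $e$ an edge and $z\in W$. A right vertex with label $b$ gives a set covering $\{e\}\times W_b$ on each incident edge $e$. A left vertex with label $a$ gives a set covering $\{e\}\times(W\setminus W_{\pi_e(a)})$ on each incident edge. Sizes and frequencies are $2^{O(t)}$, and a perfect labeling gives a cover of size $\omega$.

Suppose that a cover has at most $\omega t/8$ sets. By regularity, on at least half the edges both endpoints use at most $t/2$ labels. Each such edge has a consistent pair among those labels. Choosing one used label at random for each vertex satisfies at least a $2/t^2$ fraction of the edges in expectation. For large $t$, this is impossible when the value is $2^{-\Omega(t)}$. ◀

Let the instance have $E$ elements, and number its sets $s=1,2,\dots$. Greedily color the elements with colors $1,\dots,\chi$, where $\chi=(\log q)^{O(1)}$, so that no set contains two elements of the same color.

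**Drawing the Elements.** Place set $s$ at the grid point $p_s=(sE,sE)$. Fix a color and number its elements $1,2,\dots$. Let $o(s)$ be the number of the element of this color in $s$, or $0$ if there is none.

The points $p_s+o(s)\cdot(1,-1)$ are nondecreasing in both coordinates as $s$ grows. So one grid path with steps to the right and upwards passes through all of them. Represent element $j$ by the translate of this path by $j\cdot(-1,1)$.

The coordinate sum increases strictly along each path and is unchanged by these translations. Hence paths of the same color are vertex-disjoint, and the path of an element passes through $p_s$ exactly when the element belongs to $s$.

**Planar Networks.** For each edge of each path of color $i$, create a *relay* node joined to the two ends of that edge by edges of length $\chi+i$. The network consists of the grid points and the relays. It is planar, since it arises from a subgraph of the grid by duplicating and subdividing edges. Let $M$ be one more than the number of relays.

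- Each relay of color $i$ is a server of cost $0$ and capacity $M^i$.
- At each grid point of each path of color $i$, place $M^i$ unit clients with distance bound $\chi+i$.
- Each $p_s$ is a server of cost $1$, whose capacity is the total number of these clients.

A client of color $i$ can use only a server at its own grid point and the adjacent relays of color at most $i$.

Open all the relays. We claim that adding a collection of servers $p_s$ gives a feasible solution exactly when the corresponding sets form a cover. Consider a path of color $i$ with $d$ grid points.

If the path contains an open $p_s$, the path's clients at that point use it. The path's clients at each other point use the next relay of the path in the direction of $p_s$. If the path contains no open $p_s$, its $dM^i$ clients can reach a total capacity of at most
$$(d-1)M^i+(M-1)M^{i-1}<dM^i.$$
This proves the claim. Capacities can be made equal by raising each relay's capacity to that of the servers $p_s$, and filling the difference with unit clients of distance bound $0$.

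**Disks.** Let $\xi_i=2^{-i-1}$. Translate each path of color $i$ by $(\xi_i,\xi_i)$, and subdivide it into segments of length $\xi_i$. Each segment is the diameter of a closed relay disk of cost $0$ and capacity $M^i$, where $M$ again exceeds the number of relays by one. Each subdivision point carries $M^i$ unit clients. Set $s$ becomes the disk of radius $1/2$ about $p_s$, with cost $1$ and enough capacity for all clients.

The translations have length less than $1/2$. So the disk of $s$ contains a client of a path exactly when the original path passed through $p_s$.

A relay of color $i$ contains no client of color $i$ except at the ends of its segment. It contains no client of a smaller color either. Such clients have coordinates that are multiples of $2\xi_i$, so they are at distance at least $\xi_i$ from the line through the segment. The feasibility argument above now applies unchanged.

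Both constructions preserve the optimum, and their size and running time are at most $\exp((\log q)^{O(1)})$. So $\log\log n=O(\log\log q)$, and part 1 follows from Lemma 9.

**Trees.** Take a set cover instance with elements $1,\dots,E$ of frequencies $f_1,\dots,f_E$, and put $M=1+\sum_jf_j$. Build a chain $z_1,\dots,z_E$ with root $z_E$, where $z_j$ has cost $0$ and capacity $(f_j-1)M^j$. Each set becomes a child of $z_1$, with cost $1$ and enough capacity for all requests. For each element $j$ of a set, attach below that set a client with request $M^j$ whose distance bound reaches exactly up to $z_j$. Requests travel only towards the root.

If an open set contains $j$, it serves one of these clients and $z_j$ serves the rest. Otherwise, the total request $f_jM^j$ of these clients exceeds the combined capacity of $z_1,\dots,z_j$. So the optimum is preserved.

Set cover instances of size $q$ are NP-hard to approximate within $\Omega(\log q)$ [14], and here $\log\log(nD)=O(\log q)$. This proves part 2. ◀

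## References

1. E. Ackerman, B. Keszegh, and D. Pálvölgyi. Coloring Delaunay-edges and their generalizations. *Computational Geometry*, 96, 2021.
2. A. Aggarwal, V. T. Chakaravarthy, N. Gupta, Y. Sabharwal, S. Sharma, and S. Thakral. Replica placement on bounded treewidth graphs. In *WADS*, 2017. arXiv:1705.00145.
3. H.-C. An, M. Singh, and O. Svensson. LP-based algorithms for capacitated facility location. In *FOCS*, 2014.
4. M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *FOCS*, 1995.
5. S. Arora, V. T. Chakaravarthy, N. Gupta, K. Mukherjee, and Y. Sabharwal. Replica placement via capacitated vertex cover. In *FSTTCS*, pages 263–274, 2013.
6. S. Bandyapadhyay, S. Bhowmick, T. Inamdar, and K. Varadarajan. Capacitated covering problems in geometric spaces. In *SoCG*, 2018. arXiv:1707.05170.
7. A. Benoit, V. Rehn-Sonigo, and Y. Robert. Replica placement and access policies in tree networks. *IEEE Trans. on Parallel and Distributed Systems*, 19:1614–1627, 2008.
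8. R. Browne and H.-C. Chang. Single-criteria metric $r$-dominating set problem via minor-preserving support. arXiv:2604.00219, 2026.
9. T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *SODA*, 2012.
10. J. Chuzhoy and J. Naor. Covering problems with hard capacities. *SIAM Journal on Computing*, 36(2):498–515, 2006.
11. K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.
12. G. Even, R. Levi, D. Rawitz, B. Schieber, S. Shahar, and M. Sviridenko. Algorithms for capacitated rectangle stabbing and lot sizing with joint set-up costs. *ACM Trans. on Algorithms*, 4(3), 2008.
13. U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.
14. R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *STOC*, 1997.
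15. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
16. M.-J. Kao and D. T. Lee. Capacitated domination: constant factor approximation for planar graphs. arXiv:1108.4606, 2011.
17. W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Mathematische Annalen*, 174:265–268, 1967.
18. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
19. C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5):960–981, 1994.
20. R. Raman and S. Ray. Constructing planar support for non-piercing regions. *Discrete & Computational Geometry*, 64:1098–1122, 2020.
21. R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.
22. B. Saha and S. Khuller. Set cover revisited: hypergraph cover with hard capacities. In *ICALP*, 2012.
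23. K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In *STOC*, 2010.
24. L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4):385–393, 1982.
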